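# A Converse to the Decomposition Lemma for Margin Multi-category Classifiers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Guaranteed risks for classifiers with $C$ categories can be derived from the $L_p$-norm metric entropy of a single class of scores, with $p=\log_2(C)$. We ask whether this entropy is only a convenient upper bound or the true cost of a category. We prove that it is the true cost for every bounded, convex and symmetric class, when the scores carry arbitrary known offsets. For $\alpha,d>0$, the fat-shattering dimension of the margin class is $O(C\ln^\alpha(C)\,\epsilon^{-d})$ if and only if the entropy is $O(p^\alpha\epsilon^{-d})$. This identifies, class by class, the power of $\ln(C)$ in the Rademacher complexity.

## 1 Introduction

Bounds on the risk of a margin classifier with $C$ categories usually rest on a decomposition, which reduces the capacity of the classifier to those of its $C$ classes of scores. The decomposition lemma of [1] does this for $L_p$-norm metric entropies. Musayeva, Lauer and Guermeur [2] applied it with $p\approx\log_2(C)$ and obtained a Rademacher complexity of order $\sqrt C$ times a power of $\ln(C)$. This power was reduced in [3]. At the level of fat-shattering dimensions, growth rates $C\ln^2(C)$ and $C\ln^{1+\theta}(C)$, for any $\theta>0$, were proved in [4] and [5]. A rate $\sqrt C$, up to logarithms of the sample size, holds at the level of Rademacher complexities [6]. In the other direction, dimensions of order $C\ln(C)$ are known for unions or maxima of particular classes: random set systems [7], half-spaces [8] and affine functions [5].

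These results do not say which power of $\ln(C)$ is right for a given class of scores. Nor do they say whether the choice of $p$ in [2] is more than a device of the proof. We therefore ask: *can the decomposition at $p=\log_2(C)$ be reversed?* Our contribution is a positive answer for all bounded balls of normed function spaces. To our knowledge, this is the first converse of its kind. It shows that every bound with a given power of $\ln(C)$, however it is proved, implies an $L_p$-norm entropy bound with the corresponding power of $p$.

Formally, let $C\geqslant4$, let $[\![1,C]\!]=\{1,\dots,C\}$ be the set of categories, and let $\mathcal H$ be a nonempty class of functions from $\mathcal X$ into $[-1,1]$. Covering numbers, fat-shattering dimensions and Rademacher complexities do not distinguish $\mathcal H$ from its translates. A decomposition in terms of these quantities thus also applies when each score is shifted by a known offset, and a converse must allow for this.

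**Definition 1** (Classifiers with offsets). *A description is a pair $(x,b)\in\mathcal X\times[-2,2]^C$. The class of classifiers is $\mathcal G=\prod_{k=1}^C\mathcal G_k$, where $\mathcal G_k=\{(x,b)\mapsto h(x)+b_k: h\in\mathcal H\}$.*

For instance, $b$ may be the output of a fixed classifier that the functions of $\mathcal H$ are trained to correct. We use the truncated margin functions of [2].

**Definition 2** (Class $\mathcal F_{\mathcal G,\gamma}$). *For $\gamma\in(0,1]$, $\mathcal F_{\mathcal G,\gamma}$ consists of the functions*
$$f_{g,\gamma}(x,b,y)=\max\Big(0,\min\Big(\gamma,\tfrac12\big(g_y(x,b)-\max_{l\neq y}g_l(x,b)\big)\Big)\Big),\qquad g\in\mathcal G .$$

Let $\mathcal F$ be a class of real-valued functions. Its Rademacher complexity is $R_m(\mathcal F)=\mathbb E\sup_{f\in\mathcal F}\frac1m\sum_{i=1}^m\sigma_if(Z_i)$, where the $Z_i$ have law $P$, the $\sigma_i$ are uniform signs, and all are independent. Suprema are assumed measurable. Points $z_1,\dots,z_n$ are $\epsilon$-shattered by $\mathcal F$ if there are witnesses $\beta_1,\dots,\beta_n$ such that, for each sign vector $s$, some $f\in\mathcal F$ satisfies $s_i(f(z_i)-\beta_i)\geqslant\epsilon$ for all $i$. The supremum of such $n$ is $\epsilon\text{-dim}(\mathcal F)$.

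An empirical measure $\mu$ is the uniform measure on a finite sequence of points. The covering number $\mathcal N(\epsilon,\mathcal F,L_p(\mu))$ is the least number of open balls of radius $\epsilon$, centered in $\mathcal F$, that cover $\mathcal F$. We compare the entropy of one score with the dimension per category:
$$E(\epsilon,p)=\sup_{\mu\text{ empirical}}\ln\mathcal N(\epsilon,\mathcal H,L_p(\mu)),\qquad \Delta(\epsilon,C)=\frac1C\,\epsilon\text{-dim}(\mathcal F_{\mathcal G,\gamma}).$$

**Hypothesis 1.** *The class $\mathcal H$ is convex and $\mathcal H=-\mathcal H$.*

This hypothesis is in force unless stated otherwise. It covers bounded balls of kernel machines, of Lipschitz functions and of functions of bounded variation. The letter $A$ denotes a positive constant whose value may change between occurrences. In Sections 1 and 2, it is absolute unless it carries a subscript.

We use four known transitions between capacity measures. The first is chaining, in the form given in [9]:
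$$R_m(\mathcal F)\leqslant\inf_{t>0}\Big\{4t+\frac{12}{\sqrt m}\int_t^\infty\sup_\mu\sqrt{\ln\mathcal N(\epsilon,\mathcal F,L_2(\mu))}\,d\epsilon\Big\}.\tag{1}$$
The second is the decomposition lemma (Lemma 1 in [1]), which bounds the $L_p$-norm entropy of $\mathcal F_{\mathcal G,\gamma}$ at scale $\epsilon$ by $C\,E(\epsilon/C^{1/p},p)$. For $p=\log_2(C)$, it gives
$$\ln\mathcal N(\epsilon,\mathcal F_{\mathcal G,\gamma},L_2(\mu))\leqslant C\,E(\epsilon/2,\log_2(C)).\tag{2}$$
The third is Theorem 1 of [10]. If $\mathcal F$ takes values in $[-1,1]$ and is $t$-separated in $L_2$ of a probability measure, with $0<t<1$, then
$$\ln|\mathcal F|\leqslant A\,(t/A)\text{-dim}(\mathcal F)\ln(2/t).\tag{3}$$
The fourth states that, for $d>0$,
$$\sup_{\epsilon>0}\epsilon^dE(\epsilon,2)\leqslant A_dK,\qquad\text{where } K=\sup_{\epsilon>0}\epsilon^d\cdot\epsilon\text{-dim}(\mathcal H).\tag{4}$$
It follows from Theorem 1.3 of [11]. That theorem bounds the uniform $L_2$-norm entropy at scale $\epsilon$ by $A_a$ times the dimension at scale $\epsilon/A$, provided that multiplying the scale by some $a>1$ always at least halves the dimension. To meet this condition, append points $i=1,2,\dots$ to $\mathcal X$, on which the functions take arbitrary values of modulus at most $(K/i)^{1/d}$. The dimension then lies between $\lfloor K\epsilon^{-d}\rfloor$ and twice this number, so $a=4^{1/d}$ is suitable.

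## 2 Reverse decomposition lemma

A large $L_p$-norm entropy provides many functions that differ on sets of measure about $2^{-p}$. To exploit them in a maximum of $C$ scores, we need functions that are high on a few points and low, with a gap, on all the others. The following quantity measures this property. For arrays with one row, it is related to the star number of [12].

**Definition 3** (Star dimension). *Let $\eta>0$, let $r\geqslant2$ be an integer, and let $(x_{a,u})$ be a $j\times r$ array of points of $\mathcal X$, possibly with repetitions. A word $w\in[\![1,r]\!]^j$ is* realized *if some $h\in\mathcal H$ satisfies*
$$h(x_{a,u})>2\eta\ \text{ when } u=w_a,\qquad h(x_{a,u})\leqslant\eta\ \text{ when } u\neq w_a .$$
*The star dimension $s(\eta,r)$ is the supremum of the $j\geqslant1$ for which some array realizes at least $r^{3j/4}$ words. It is $0$ if there is no such $j$.*

We first show that a large star dimension makes the margin class large. The offsets play the role of the random pools of group testing [13].

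**Lemma 1.** *Let $\eta>0$ and $\eta_\gamma=\min(\eta,\gamma)/4$. Then*

*(a) $\eta\text{-dim}(\mathcal H)\leqslant2\Delta(\eta_\gamma,C)$;*

*(b) $s(\eta,r)\ln(r)\leqslant A\,\Delta(\eta_\gamma,C)$ for every integer $r\in[2^{32},2^{32}C]$.*

*Proof.* Let $k=C-1$. All the points constructed below have label $C$, and the function chosen for category $C$ is $h_C=0$.

(a) Let $x_1,\dots,x_n$ be $\eta$-shattered by $\mathcal H$ with witnesses $\beta_i$. For each $i\leqslant n$ and $l\leqslant k$, take the description $(x_i,b)$ with $b_C=\beta_i+\eta$, $b_l=0$ and all other offsets equal to $-2$. There, $f_{g,\gamma}=0$ if $h_l(x_i)\geqslant\beta_i+\eta$, and $f_{g,\gamma}\geqslant\min(\eta,\gamma)$ if $h_l(x_i)\leqslant\beta_i-\eta$. The $h_l$ can be chosen independently, so these $kn$ points are $\eta_\gamma$-shattered.

(b) Take a $j\times r$ array realizing at least $r^{3j/4}$ words. A Hamming ball of radius $j/2$ contains at most $2^jr^{j/2}$ words. Greedy selection therefore gives a set $\mathcal B$ of realized words, at mutual distances greater than $j/2$, with $|\mathcal B|\geqslant r^{j/8}\geqslant16$.

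Identify a word $w$ with its $j$ positions $i=(a,w_a)$ in the array. Let $\rho_i$ be the fraction of the words of $\mathcal B$ that contain position $i$, and let $v_i=1+k\rho_i$. Then
$$\sum_i\rho_i=j,\qquad \sum_iv_i=jr+kj\leqslant Akj .$$
For a tuple $\mathbf w=(w^1,\dots,w^k)\in\mathcal B^k$, let $K_i=\{l:i\in w^l\}$, and call $i$ *crowded* if $|K_i|>16v_i$. For a uniformly random tuple, $|K_i|$ is binomial and $\mathbb E|K_i|^2\leqslant k\rho_iv_i$. Hence
$$\mathbb E\sum_{i\text{ crowded}}|K_i|\leqslant\sum_i\frac{\mathbb E|K_i|^2}{16v_i}\leqslant\frac{kj}{16}.$$
So at least half of the tuples satisfy $\sum_{i\text{ crowded}}|K_i|\leqslant kj/8$. Among these, select greedily a family $\mathcal W$ in which any two tuples differ in more than $k/2$ components. We get
$$|\mathcal W|\geqslant\frac{|\mathcal B|^k/2}{2^k|\mathcal B|^{k/2}}\geqslant|\mathcal B|^{(k-1)/4},\qquad\text{so that}\qquad \ln|\mathcal W|\geqslant Cj\ln(r)/A .$$

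A *test* is a pair $(i,\Omega)$ with $\Omega\subseteq[\![1,k]\!]$. A tuple answers $1$ to this test if $\Omega$ meets $K_i$, and $0$ otherwise. Draw $i$ with probability proportional to $v_i$, then put each $l$ in $\Omega$ independently with probability $\lambda_i=1/(32v_i)$.

Consider distinct $\mathbf w,\mathbf w'\in\mathcal W$, with sets $K_i$ and $K_i'$, and let $n_i=|K_i\setminus K_i'|$. The sum of the $n_i$ is the sum of the Hamming distances between $w^l$ and $w'^l$, so it is at least $kj/4$. Suppose that $i$ is not crowded for $\mathbf w$, so that $\lambda_i|K_i|\leqslant1/2$. Then $\Omega$ misses the smaller of $K_i$ and $K_i'$ with probability at least $1/2$. The larger set has at least $n_i$ elements outside the smaller one. Independently, $\Omega$ contains one of these with probability at least $\lambda_in_i/2$. The two tuples thus answer differently with probability at least
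$$\frac1{\sum_iv_i}\sum_{i\text{ not crowded}}\frac{v_i\lambda_in_i}{4}\geqslant\frac{kj/4-kj/8}{128\sum_iv_i}\geqslant\frac1A .$$
By (3), applied to the Boolean class of answers, some set of at least $\ln|\mathcal W|/A$ tests receives all possible patterns of answers.

Finally, associate with the test $(i,\Omega)$ the description $(x_i,b)$, where $b_C=2\eta$, $b_l=0$ for $l\in\Omega$, and $b_l=-2$ otherwise. This is admissible, since the existence of a realized word forces $2\eta<1$. Associate with $\mathbf w$ functions $h_l$ realizing the words $w^l$. Then $f_{g,\gamma}=0$ if the answer is $1$, and $f_{g,\gamma}\geqslant\min(\eta/2,\gamma)$ if it is $0$. The corresponding points are $\eta_\gamma$-shattered. $\square$

When the star dimension is small, a function that is low on a suitable sample can only be high in a small and predictable set. The proof uses the fingerprint idea of the container method [14, 15].

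**Lemma 2.** *Suppose that $s=s(\eta,r)$ is finite, and let $\pi$ be a finitely supported probability measure on $\mathcal X$. There exist a nonempty set $Y$ of at most $(s+1)r$ points and a random subset $W$ of the support of $\pi$, always satisfying $\pi(W)\leqslant r^{-1/4}$, with the following property. For every $\zeta\in(0,1)$ and every $h\in\mathcal H$ such that $h\leqslant\eta$ on $Y$,*
$$\mathbb P\big[\pi(\{h>2\eta\}\setminus W)\leqslant\zeta\big]\geqslant(\zeta/2)^s .$$

*Proof.* Let $j=s+1$ and $\delta=r^{-1/4}$. Fill a $j\times r$ array with independent draws from $\pi$. It always realizes fewer than $r^{3j/4}$ words, and all words have the same probability of being realized. So the word $(1,\dots,1)$ is realized with probability less than $\delta^j$. Fix the columns $2,\dots,r$ in such a way that the conditional probability is still less than $\delta^j$, and let $Y$ be the set of their entries.

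For a sequence $\xi$ of $l\leqslant j$ points of the support of $\pi$, let $Q(\xi)$ be the probability that $(1,\dots,1)$ is realized, given also that the first column begins with $\xi$. Call $\xi$ *light* if $Q(\xi)<\delta^{j-l}$. The empty sequence is light. For a light $\xi$ of length $l\leqslant s$, let $W(\xi)$ be the set of the $x$ such that $(\xi,x)$ is not light. Since $Q(\xi)=\int Q(\xi,x)\,d\pi(x)$, Markov's inequality gives $\pi(W(\xi))<\delta$. For the other sequences, let $W(\xi)=\emptyset$. Define $W=W(\xi_1,\dots,\xi_l)$, where $\xi_1,\dots,\xi_s$ are independent draws from $\pi$, and $l$ is independent of them and uniform on $\{0,\dots,s\}$.

Fix $h$ as in the statement and let $U=\{h>2\eta\}$. Call $\xi$ *successful* if $\pi(U\setminus W(\xi))\leqslant\zeta$. A sequence of length $j$ with entries in $U$ has $Q=1$, so it is not light. Hence a light sequence of length $s$ with entries in $U$ is successful. If a shorter light sequence with entries in $U$ is not successful, the next draw extends it to a light sequence with entries in $U$ with probability greater than $\zeta$. By downward induction on the length, some prefix of $(\xi_1,\dots,\xi_s)$ is successful with probability at least $\zeta^s$. Such a prefix is selected with probability at least $1/(s+1)\geqslant2^{-s}$. $\square$

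We will apply Lemma 2 many times, and need to pay only once for the entropy of $\mathcal H$ on the resulting samples. This is made possible by a ball-growing argument of the kind used in metric Ramsey theory [16].

**Lemma 3.** *Let $\mathcal A$ be a nonempty finite pseudo-metric space. Let $a,\eta>0$ and let $L\geqslant1$ be an integer with $\ln|\mathcal A|\leqslant2^La$. There exist clusters $\mathcal A_i\subseteq\mathcal A$, at mutual distances greater than $\eta/L$, each lying within distance $\eta$ of one of its points, such that*
$$\sum_i|\mathcal A_i|^{1/2}\geqslant e^{-a}|\mathcal A|^{1/2}.$$

*Proof.* Pick a point that has not yet been removed. For $0\leqslant l\leqslant L$, let $n_l$ be the number of remaining points within distance $l\eta/L$ of it, and let $u_l=\ln(|\mathcal A|/n_l)\geqslant0$. If $u_l>2u_{l+1}+2a$ held for all $l<L$, we would have $u_0>2^La$, which is impossible. So some $l<L$ satisfies
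$$n_l^{1/2}\geqslant e^{-a}\,n_{l+1}/|\mathcal A|^{1/2}.$$
Make the ball of index $l$ a cluster, remove the ball of index $l+1$, and repeat. The removed balls partition $\mathcal A$, so summing these inequalities gives the claim. $\square$

Call a family of functions *$(\epsilon,p)$-separated* for $\mu$ if any two of its members satisfy $\mu(|h-h'|>\epsilon)\geqslant2^{-p}$. Let $S(\epsilon,p)$ be the supremum of $\ln|\mathcal A|$ over the finite families $\mathcal A\subseteq\mathcal H$ that are $(\epsilon,p)$-separated for some empirical measure. It vanishes for $\epsilon\geqslant2$.

**Lemma 4** (Reverse decomposition). *Let $\epsilon>0$ and $2\leqslant q\leqslant p$, with $q\leqslant\log_2(C)$. Then*
$$S(\epsilon,p)\leqslant4E\Big(\frac{\epsilon}{A\ln(ep/q)},\,q\Big)+A\,\frac{p^2}{q^2}\,\Delta\Big(\frac{\min(\epsilon,\gamma)}{32},\,C\Big),\tag{5}$$
*and*
$$E(4\epsilon,p)\leqslant\sum_{i\geqslant0}S\big(2^i\epsilon,\,2(i+1)p\big).\tag{6}$$

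*Proof.* We begin with (5). Let $\mathcal A\subseteq\mathcal H$ be finite and $(\epsilon,p)$-separated for $\mu$, with $H=\ln|\mathcal A|>0$. Set
$$\eta=\frac\epsilon8,\quad r=\lfloor2^{q+32}\rfloor,\quad N=\Big\lceil\frac{8p}q\Big\rceil,\quad\zeta=\frac{2^{-p}}{8N},\quad a=\frac H{4N},\quad L=\lceil\log_2(4N)\rceil,$$
and $s=s(\eta,r)$. Two members of $\mathcal A$ differ by more than $\epsilon$ at some point, so $\eta\text{-dim}(\mathcal H)\geqslant1$. Lemma 1 thus gives
$$sq+1\leqslant A\,\Delta(\min(\epsilon,\gamma)/32,\,C).\tag{7}$$
In particular, we may assume that $s$ is finite.

*Refinement.* We perform $N$ rounds, maintaining a set $V_t\subseteq\mathcal X$ and a collection of disjoint nonempty subsets of $\mathcal A$, called cells. The *potential* is the sum of the square roots of the cardinalities of the cells. Initially, $V_0$ is the support of $\mu$ and $\mathcal A$ is the only cell. We stop early if $V_t$ becomes empty.

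In round $t$, apply Lemma 2 to $\pi=\mu(\cdot\mid V_{t-1})$. It provides a set $Y_t$ and a random set, of which we take two independent copies $W$ and $W'$. Let $V_t=W\cup W'\subseteq V_{t-1}$. Then
$$\mu(V_t)\leqslant2r^{-1/4}\mu(V_{t-1})\leqslant2^{-q/4}\mu(V_{t-1}).$$
Apply Lemma 3 to each cell, with the supremum distance on $Y_t$. If $h$ belongs to a cluster with center $h_0$, both functions $\pm(h-h_0)/2$ belong to $\mathcal H$, by Hypothesis 1, and are at most $\eta$ on $Y_t$. Hence, with probability at least $(\zeta/2)^{2s}$,
$$\mu\big(\{|h-h_0|>4\eta\}\cap(V_{t-1}\setminus V_t)\big)\leqslant2\zeta.\tag{8}$$
In each cluster $\mathcal A_i$, keep the set $\mathcal A_i'$ of the functions satisfying (8). The nonempty sets $\mathcal A_i'$ are the new cells. Since $|\mathcal A_i'|^{1/2}\geqslant|\mathcal A_i'|/|\mathcal A_i|^{1/2}$, the expected new potential is at least $e^{-a}(\zeta/2)^{2s}$ times the old one. We fix an outcome of $(W,W')$ that achieves this bound.

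*The survivors.* Two functions in the same final cell had the same center in every round. By (8), they satisfy
$$\mu(|h-h'|>\epsilon)\leqslant4N\zeta+2^{-qN/4}\leqslant2^{-p-1}+2^{-2p}<2^{-p},$$
so they are equal. The final cells are therefore singletons, and the final potential is the cardinality of the set $\mathcal S$ of surviving functions. The initial potential is $e^{H/2}$, and $Na=H/4$. Thus
$$H/4\leqslant\ln|\mathcal S|+2sN\ln(2/\zeta)\leqslant\ln|\mathcal S|+AsNp.\tag{9}$$
Moreover, two distinct survivors fell in different clusters of a common cell in some round. They differ by more than $\eta/L$ at some point of $Y=\bigcup_tY_t$, a set of cardinality $n\leqslant N(s+1)r$.

*Counting the survivors.* Let $\eta'=\eta/(8L)$. Take a minimal $\eta'$-net of $\mathcal H$ in $L_q$ of the uniform measure on $Y$. Encode $h\in\mathcal S$ by a nearest point $\bar h$ of the net, together with the vector $z\in\mathbb Z^Y$ obtained by rounding $(h-\bar h)/(4\eta')$ towards zero. Functions with the same code differ by less than $8\eta'=\eta/L$ everywhere on $Y$, so the encoding is injective.

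With $\lambda=4^{-q}$, we have $\sum_y|z_y|\leqslant\sum_y|z_y|^q\leqslant\lambda n$. The number of such vectors is at most
$$\lambda^{-\lambda n}\sum_{z\in\mathbb Z^Y}\lambda^{\sum_y|z_y|}=\lambda^{-\lambda n}\Big(\frac{1+\lambda}{1-\lambda}\Big)^n\leqslant\exp(A2^{-q}n).$$
Consequently, $\ln|\mathcal S|\leqslant E(\eta',q)+AN(s+1)$. Together with (9), this gives
$$H\leqslant4E(\eta',q)+A(p/q)^2(sq+1).$$
Inequality (5) follows from (7) and $L\leqslant A\ln(ep/q)$.

We turn to (6), whose right-hand side we may assume finite. Fix $\mu$. For each $i$, take a maximal $(2^i\epsilon,2(i+1)p)$-separated family in $\mathcal H$. Every $h\in\mathcal H$ has a representative $h_i$ in this family with $\mu(|h-h_i|>2^i\epsilon)<4^{-(i+1)p}$. If $h$ and $h'$ have the same representatives for all $i$, their difference $u$ satisfies $\mu(|u|>2^{i+1}\epsilon)\leqslant2\cdot4^{-(i+1)p}$. From
$$|u|\leqslant2\epsilon+\sum_{i\geqslant0}2^{i+1}\epsilon\,\mathbf 1_{\{|u|>2^{i+1}\epsilon\}},$$
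we obtain $\|u\|_{L_p(\mu)}\leqslant(2+2^{1/p})\epsilon<4\epsilon$. Choosing one function for each sequence of representatives that occurs gives the required net. $\square$

In (5), dividing the exponent $p$ by a factor $T$ shrinks the scale only by a factor of order $\ln(T)$. This is smaller than every power of $T$, which is what allows the inequality to be iterated.

## 3 Exact power of the logarithm of the number of categories

For $d>0$, define the best constants in bounds of order $\epsilon^{-d}$:
$$E_d(p)=\sup_{\epsilon>0}\epsilon^dE(\epsilon,p),\qquad\Delta_d(C)=\sup_{\epsilon>0}\epsilon^d\Delta(\epsilon,C).$$
Iterating Lemma 4 gives our main result.

**Theorem 1.** *Let $\alpha,d>0$ and $\gamma\in(0,1]$. There is a constant $A$, depending only on $\alpha$, $d$ and $\gamma$, such that the following statements hold for every class $\mathcal H$ satisfying Hypothesis 1.*

*(i) The powers of $p$ and of $\log_2(C)$ correspond exactly:*
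$$\frac1A\,\sup_{p\geqslant2}\frac{E_d(p)}{p^\alpha}\leqslant\sup_{C\geqslant4}\frac{\Delta_d(C)}{\log_2^\alpha(C)}\leqslant A\,\sup_{p\geqslant2}\frac{E_d(p)}{p^\alpha}.$$

*(ii) For every $C\geqslant4$ and $p=\log_2(C)$,*
$$\frac{E_d(p)}{Ap^\alpha}\leqslant\Delta_d(C)\leqslant A\,E_d(p).$$

*(iii) If $E_d(p)=\Theta(p^\alpha)$, then $\Delta_d(C)=\Theta(\ln^\alpha(C))$.*

*Proof.* Suppose that $\mathcal F_{\mathcal G,\gamma}$ $\epsilon$-shatters $n$ points. There are at least $e^{n/8}$ sign vectors at mutual Hamming distances at least $n/4$. The corresponding functions are $\epsilon$-separated in $L_2$ of the uniform measure on these points. By (2),
$$\Delta(\epsilon,C)\leqslant8E(\epsilon/4,\log_2(C)).\tag{10}$$
This proves all the upper bounds on $\Delta_d$.

For the lower bounds, insert (5) in each term of (6) and multiply by $\epsilon^d$. Only the scales $\epsilon'=2^i\epsilon<2$ contribute, and they satisfy $\min(\epsilon',\gamma)\geqslant\gamma\epsilon'/2$. The term of index $i$ carries a factor $2^{-id}$, while its other factors grow at most polynomially in $i$. The series thus converges, and
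$$E_d(p)\leqslant A_0\ln^d(ep/q)\,E_d(q)+A_0\,(p/q)^2\,\Delta_d(C)\tag{11}$$
for $2\leqslant q\leqslant\min(p,\log_2(C))$, where $A_0$ depends only on $d$ and $\gamma$. Moreover, (4) and Lemma 1(a) give
$$E_d(2)\leqslant A\,\Delta_d(C)\qquad\text{for all } C\geqslant4.\tag{12}$$

Choose $T\geqslant2$ such that $A_0\ln^d(eT)\leqslant T^\alpha/2$, and let $u(p)=E_d(p)/p^\alpha$. Let $C\geqslant2^p$. If $p\leqslant2T$, we use (12) and (11) with $q=2$. Otherwise, we use (11) with $q=p/T$. This yields
$$u(p)\leqslant\begin{cases}A\,\Delta_d(C)/p^\alpha,&\text{if }2\leqslant p\leqslant2T,\\[2pt] \tfrac12u(p/T)+A\,\Delta_d(C)/p^\alpha,&\text{if }p>2T.\end{cases}$$
The recursion ends after finitely many steps. Taking $C=\lceil2^p\rceil$ for the current value of $p$ at each step proves (i). Keeping $C$ fixed proves (ii).

For (iii), suppose that $K_1p^\alpha\leqslant E_d(p)\leqslant K_2p^\alpha$ for all $p\geqslant2$. Choose $T$ so large that $A_0\ln^d(eT)K_2T^{-\alpha}\leqslant K_1/2$. For $p=\log_2(C)\geqslant2T$, inequality (11) with $q=p/T$ gives $\Delta_d(C)\geqslant K_1p^\alpha/(2A_0T^2)$. $\square$

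We now transfer this to the Rademacher complexity. Let $\kappa_d(C)$ be the smallest $\kappa$ such that $R_m(\mathcal F_{\mathcal G,\gamma})\leqslant(\kappa C/m)^{1/d}$ for all $m$ and all $P$, and let
$$J(p)=\int_0^1\sqrt{E(\epsilon,p)}\,d\epsilon .$$

**Theorem 2.** *Let $\mathcal H\neq\{0\}$ satisfy Hypothesis 1.*

*(a) For $d>2$, Theorem 1 holds with $\kappa_d(C)$ in place of $\Delta_d(C)$.*

*(b) Suppose that $\epsilon\text{-dim}(\mathcal H)\leqslant K\epsilon^{-d}$ for all $\epsilon>0$, with $0<d<2$. For every $\theta>0$, there is a constant $A$, depending only on $\mathcal H$, $\gamma$ and $\theta$, such that for all $C\geqslant4$ and $m\geqslant C^2$,*
$$\frac{J(\log_2(C))}{A\ln^\theta(C)}\sqrt{\frac Cm}\;\leqslant\;\sup_PR_m(\mathcal F_{\mathcal G,\gamma})\;\leqslant\;24\,J(\log_2(C))\sqrt{\frac Cm}.$$

*Proof.* Let $p=\log_2(C)$. Inserting (2) in (1) gives the upper bound in (b). For $d>2$, the choice $t=(CE_d(p)/m)^{1/d}$ in (1) gives $\kappa_d(C)\leqslant AE_d(p)$.

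Now let $P$ be uniform on $n\geqslant1$ points that are $\epsilon$-shattered by $\mathcal F_{\mathcal G,\gamma}$. For each such point $z$, let $X_z=\sum_{i\leqslant m}\sigma_i\mathbf 1_{\{Z_i=z\}}$. With $\lambda=m/n$, we have $\mathbb EX_z^2=\lambda$ and $\mathbb EX_z^4\leqslant\lambda+3\lambda^2$. Hölder's inequality gives $\mathbb E|X_z|\geqslant\lambda/\sqrt{1+3\lambda}$. Choose a function whose pattern matches the signs of the $X_z$. The witnesses contribute zero in expectation, so
$$R_m(\mathcal F_{\mathcal G,\gamma})\geqslant\frac\epsilon m\sum_z\mathbb E|X_z|\geqslant\frac{\epsilon}{\sqrt{1+3m/n}}.\tag{13}$$
Taking $m=n$ yields $\kappa_d(C)\geqslant2^{-d}\Delta_d(C)$, which completes the proof of (a).

For (b), fix $d'\in(d,2)$. Lemma 1 of [2] states that, for integers $l>2$ and $\epsilon\in(0,2]$,
$$E(\epsilon,l)\leqslant10\,l\cdot\Big(\frac{\epsilon}{1+26l^2}\Big)\text{-dim}(\mathcal H)\cdot\ln\Big(\frac{8l^{2/7}}\epsilon\Big).$$
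Since $E$ is nondecreasing in its second argument, there is a constant $B>0$ such that $E(\epsilon,p)\leqslant Ap^B\epsilon^{-d'}$. Splitting the integral $J(p)$ at $p^{-B/(2-d')}$ and using $E_2(p)\geqslant E_2(2)>0$, we get
$$J(p)\leqslant A\ln(p)\sqrt{E_2(p)}.\tag{14}$$

By (10) and (12), $\Delta_2(C)$ is finite and at least $1/A$. Choose $\epsilon$ with $\epsilon^2\Delta(\epsilon,C)\geqslant\Delta_2(C)/2$. As $\Delta(\epsilon,C)\leqslant Ap^B\epsilon^{-d'}$, we have $\epsilon^{2-d'}\geqslant p^{-B}/A$. Hence $n=C\Delta(\epsilon,C)$ satisfies $n\leqslant ACp^{2B/(2-d')}\leqslant AC^2$. For $m\geqslant C^2$, (13) then gives
$$\sup_PR_m(\mathcal F_{\mathcal G,\gamma})\geqslant\frac1A\sqrt{\frac{C\,\Delta_2(C)}m}.\tag{15}$$
The lower bound in (b) follows from (14), (15) and Theorem 1(ii) with $\alpha=\theta$. $\square$

Under the assumption of Theorem 2(b), the power of $\ln(C)$ multiplying $\sqrt{C/m}$ is $d+\frac12$ in [2] and $\frac{d+1}2$ in [3]. The dimension bound of [5] leads to $\frac12+\theta$. Theorem 2 replaces these worst-case exponents with the exact exponent of each class, which is the growth exponent of $J$.

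Every exponent in $(0,\frac12]$ occurs. Let $0\leqslant\beta<\frac12$, let $\mathcal X$ be a disjoint union of blocks $\mathcal X_t$ of cardinality $2^{2^t}$, $t\geqslant0$, and let
$$\mathcal H=\Big\{h:\ \sum_t2^{\beta t}\sum_{x\in\mathcal X_t}|h(x)|\leqslant1\Big\}.$$
Then $\epsilon\text{-dim}(\mathcal H)\leqslant1/\epsilon$, whatever $\beta$. The functions supported on one point of the block $t=\lfloor\log_2(p)\rfloor$ show that $E_2(p)\geqslant p^{1-2\beta}/A$.

For the matching upper bound, rounding covers an $\ell_1$-ball of radius $a$ on $n$ points by $(2n+1)^{\lfloor a/\epsilon\rfloor}$ balls of radius $\epsilon$ in the supremum norm. We apply this to each block with $2^t\leqslant p$. On the union of the other blocks, the radius is $a=p^{-\beta}$. There, atoms of mass below $(\epsilon/a)^p$ can be ignored at a cost $\epsilon$ in $L_p(\mu)$, which leaves $n\leqslant(a/\epsilon)^p$ points. Integrating gives $\sqrt{E_2(p)}\leqslant J(p)\leqslant Ap^{1/2-\beta}$. By Theorem 1(iii), (15) and Theorem 2(b),
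$$\sup_PR_m(\mathcal F_{\mathcal G,\gamma})=\Theta\Big(\sqrt{C/m}\,\ln^{\frac12-\beta}(C)\Big)\qquad\text{for }m\geqslant C^2 .$$

The offsets cannot simply be dropped. Without them, constant scores give a margin class of dimension at most $1$ for every $C$, whereas the right-hand side of (2) is linear in $C$.

Symmetry cannot be dropped either. Let $\mathcal H$ be the convex class of nondecreasing functions from $\mathbb R$ into $[-1,1]$. Step functions on $2^{\lfloor p\rfloor}$ points give $J(p)\geqslant\sqrt p/A$. Now consider a set $\epsilon$-shattered by the functions $\max_{l\neq y}g_l$. Assign to each point a category $l$ that attains the maximum there, in the pattern where only this point is high. Order the points assigned to $l$ by increasing $x$. By monotonicity, their witnesses minus their offsets $b_l$ increase by at least $2\epsilon$ at each step, and these numbers lie in $[-1+\epsilon,1-\epsilon]$. The set thus has at most $C/\epsilon$ points. The same bound holds for the functions $g_y$. Then (3) and (1) give $R_m(\mathcal F_{\mathcal G,\gamma})\leqslant A\sqrt{C/m}$, with no logarithm.

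## 4 Conclusion and future work

We proved that the decomposition of metric entropies at $p=\log_2(C)$ can be reversed for every bounded, convex and symmetric class of scores with offsets. For such classes, finding the best power of $\ln(C)$ in the capacity of the classifier and finding the best power of $p$ in the $L_p$-norm entropy of one score are the same problem.

Three questions remain open. When the entropy does not grow like a power of $p$, our comparison at a given $C$ loses a factor $\ln^{o(1)}(C)$, and we do not know whether some loss is necessary. For $d=2$, Theorem 1 applies, but chaining leaves a logarithmic gap in $m$ for the Rademacher complexity. Finally, when the component classes differ from one another, a converse would presumably require a separate exponent $p_k$ for each category.
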